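# Standardized Random Fourier Features in Finance: Existence, Structure and Size of the Limit Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Return forecasts built on random Fourier features commonly divide each feature by its scale in the training window. Fallahgoul (2025) proved that the resulting kernel converges for affinely independent windows under root-mean-square scaling, and argued that the limit is generally not Gaussian. We treat windows of any length and also cover standard-deviation scaling, which is the one used in practice. A window of rank $r$ produces tail index $r/2$ under the first scaling and $r/4$ under the second. With at least three predictors, the limit kernel exists exactly when this index exceeds one, and fluctuations around it are stable when the index is below two. We compute the limit and show that it determines the training sample up to explicit symmetries. No shift-invariant kernel reproduces its forecasts. Finally, under a spread condition, its uniform distance from the Gaussian kernel equals an explicit measure of clustering, up to constants free of window length, dimension and bandwidth. This distance is always at least $1/(11T)$, and the order $1/T$ is attained.

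## 1 Introduction

Random Fourier features (RFF) are central to the debate on complex models of return prediction. Kelly, Malamud and Zhou (2024, henceforth KMZ) expand $K=15$ predictors into as many as 12,000 features and fit ridge regressions on windows of $T=12$, $60$ or $120$ months. With so many features, one expects the procedure to behave like Gaussian kernel regression. Before the fit, however, each feature is divided by its standard deviation in the window. *Which kernel does the procedure then use, and how far is it from the Gaussian one?*

The breakdown theorem of Fallahgoul (2025, Theorem 4.1 and Corollary 4.1) gives a first answer: the standardized kernel converges almost surely to a limit that depends on the window and is "in general" not Gaussian. The theorem assumes affine independence, which forces $T\le K+1$ and excludes the two longer KMZ windows. It concerns division by the root mean square (RMS), not by the standard deviation (SD). It gives neither a rate nor the size of the discrepancy, and the discrepancy itself is supported by an informal symmetry argument. This paper strengthens that theorem in three ways.

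First, we find the exact condition for convergence and the limit laws (Theorem 4.1). Both are governed by the rank $r$ of the window. RMS scaling needs $r\ge3$ and SD scaling needs $r\ge5$. Thus convergence does not carry over to every reasonable standardization, as Fallahgoul (2025, Section 6.1) suggests. With at most three predictors, the SD-scaled kernel diverges however long the window is.

Second, we replace "in general" by "always" and extend the conclusion from kernels to forecasts (Theorem 4.2). Above the rank threshold, the limiting forecast rule differs from ridge regression with every shift-invariant kernel and every penalty. Dependence on the window is also as strong as possible, since the window can be recovered from the kernel.

Third, we give matching upper and lower bounds on the distance from the Gaussian kernel (Theorem 4.3). It is of order $1/T$ for well-separated observations and of order one when a fixed fraction of them lie within one bandwidth.

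### 1.1 Literature Review

Rahimi and Recht (2007) introduced RFF, and Sutherland and Schneider (2015) compared the two constructions considered here. Their analyses use bounded features, and standardization destroys boundedness. Sample-dependent limit kernels also arise for batch-normalized networks (Yang et al., 2019), where normalization precedes the nonlinearity. Here it follows a periodic nonlinearity, whose zeros and critical points determine the tails.

In finance, Nagel (2025) relates the KMZ forecast to ridgeless kernel regression and momentum, Buncic (2025) examines implementation choices, and Dörsek (2026) studies infinite-dimensional limits of the KMZ model. The closest work is Fallahgoul (2025), from which we take the problem and the strategy of combining a small-ball estimate with the strong law. We know of no other rigorous analysis of this standardized kernel. That paper also proves minimax lower bounds, which we do not revisit. Sharp results of that type are in Dicker (2016) and Pathak, Wainwright and Xiao (2024).

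Our spread condition, and the idea of comparing small and large level sets of a trigonometric sum, come from Halász (1977). We also use Auerbach's maximal-determinant basis, the standard Gaussian shift inequality for even functions, and the infinite-product solution of a two-scale equation (see Daubechies and Lagarias, 1991).

Section 2 gives background and Section 3 the setup. Section 4 states the results, Section 5 applies them, and Section 6 concludes. Proofs are in Appendix A.

## 2 Random Fourier Features and Standardization

Let $\omega\sim\mathcal N(0,\gamma^2I_K)$ with $\gamma>0$, and put $z(x)=\sqrt2\cos(\omega^\top x+b)$. The *random-phase design* draws $b$ uniformly from $[0,2\pi]$, independently of $\omega$. The *paired design* of KMZ uses both $b=0$ and $b=\pi/2$ for each $\omega$, that is, a cosine and a sine. In expectations for the paired design, $b$ is uniform on $\{0,\pi/2\}$. In both designs,
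$$\mathbb E[z(x)z(x')]=k_G(x,x'):=\exp(-\gamma^2\|x-x'\|^2/2).$$

Fix a window $x_1,\dots,x_T\in\mathbb R^K$, with repetitions allowed, and write $\langle f\rangle=T^{-1}\sum_tf(x_t)$. Each feature is divided by $\hat\sigma$, where
$$\hat\sigma^2(\omega,b)=\langle z^2\rangle-\chi\langle z\rangle^2 .$$
Here $\chi=0$ is RMS scaling and $\chi=1$ is SD scaling. As in Fallahgoul (2025), the feature itself is not demeaned.

### 2.1 An Illustrative Example

Take a cosine feature with a small frequency. Then $\cos(\omega^\top x_t)=1-O(\|\omega\|^2)$ throughout the window. Its mean square is close to one, but its variance is $O(\|\omega\|^4)$. After SD scaling, it contributes at least a multiple of $\|\omega\|^{-4}$ to the kernel. This function is integrable near the origin only if $K\ge5$, and a longer window does not help. Theorem 4.1 shows that no other frequency causes a worse singularity.

## 3 Theoretical Setup and Assumptions

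Let $h(\omega,b)=z(x)z(x')/\hat\sigma^2$. One draw contributes $H=h(\omega,b)$ in the random-phase design and $H=\frac12[h(\omega,0)+h(\omega,\pi/2)]$ in the paired design. With $P$ independent draws, the standardized kernel is
$$k_P(x,x')=\frac1P\sum_{i=1}^PH_i .$$

Set $\xi(x)=(\gamma x,1)$ in the random-phase design and $\xi(x)=\gamma x$ in the paired design. Write $\xi_t=\xi(x_t)$ and define
$$L=\operatorname{span}(\xi_1,\dots,\xi_T),\qquad r=\dim L,\qquad \nu=2+2\chi,\qquad \alpha=r/\nu .$$
For points in general position, $r=\min(T,K+1)$ in the first design and $r=\min(T,K)$ in the second.

**Assumption 3.1 (Nontrivial window).** $r\ge2$.

This is assumed throughout. Two of the phases then have a joint density, so $\hat\sigma>0$ almost surely.

Under SD scaling, we call every query point *admissible*. Under RMS scaling, $x$ is admissible if $\xi(x)\notin L$. If $L$ is a proper subspace, this holds for almost every $x$.

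The next condition is used only for upper bounds on the distortion.

**Assumption 3.2 ($\delta$-spread window).** Let $0<\delta\le1$. There is a subspace $U$ of dimension $\nu+1$ such that, for every unit vector $e\in U$, at least $\delta T$ indices satisfy $|e^\top\xi_t|\ge\delta$.

It involves only three or five directions, whatever $K$ is. It implies $\alpha>1$. Conversely, every window with $\alpha>1$ is $\delta$-spread for some $\delta$: take $U\subset L$ and use compactness of its unit sphere.

## 4 Sharp Form of the Kernel Breakdown

All results cover both designs and both scalings.

### 4.1 Existence and Convergence Rates

**Theorem 4.1 (Rank threshold and limit laws).**

(a) If $\alpha>1$, then $\mathbb E\hat\sigma^{-2}<\infty$. Almost surely, $k_P\to k^*:=\mathbb EH$ uniformly on compact sets.

(b) If $\alpha\le1$, then $k_P(x,x)\to\infty$ almost surely for each admissible $x$.

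(c) If $r\ge3$ and $x,x'$ are admissible, then $u^\alpha\,\mathbb P(\pm H>u)\to\tau_\pm$ as $u\to\infty$, where $0<\tau_++\tau_-<\infty$.

(d) For admissible $x,x'$, the error $E_P=k_P(x,x')-k^*(x,x')$ satisfies
$$\begin{aligned}
P^{1-1/\alpha}E_P&\Rightarrow\text{a nondegenerate $\alpha$-stable law}&&\text{if }1<\alpha<2,\\
\sqrt{P/\log P}\,E_P&\Rightarrow\mathcal N(0,\tau_++\tau_-)&&\text{if }\alpha=2,\\
\sqrt P\,E_P&\Rightarrow\mathcal N(0,\operatorname{Var}H)&&\text{if }\alpha>2.
\end{aligned}$$
The last line holds for all $x,x'$.

Hence, for $K\ge3$, a finite limit exists at all query points if and only if $\alpha>1$. Under SD scaling this holds for every $K$. The proof bounds $\hat\sigma$ below using $r$ observations and then rescales around the frequencies at which it vanishes. The constants $\tau_\pm$ are given in (A.4).

### 4.2 Structure of the Limit

Let $\varphi(\omega)=T^{-1}\sum_te^{i\omega^\top x_t}$ be the empirical characteristic function, and put
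$$p=1-\chi|\varphi(\omega)|^2,\qquad \psi=\varphi(2\omega)-\chi\varphi(\omega)^2,\qquad \rho=\sqrt{p^2-|\psi|^2}.$$
Define two functions of $\omega$ by
$$(a,\beta)=\begin{cases}\left(\dfrac1\rho,\ \dfrac{\bar\psi}{\rho(p+\rho)}\right)&\text{in the random-phase design},\\[3mm]
\left(\dfrac{p}{p^2-(\operatorname{Re}\psi)^2},\ \dfrac{\operatorname{Re}\psi}{p^2-(\operatorname{Re}\psi)^2}\right)&\text{in the paired design}.\end{cases}$$

**Theorem 4.2 (Formula and rigidity).** Let $\alpha>1$.

(a) With $A(u)=\mathbb E[a\,e^{i\omega^\top u}]$ and $B(u)=\mathbb E[\beta\,e^{i\omega^\top u}]$,
$$k^*(x,x')=A(x-x')-B(x+x').$$

(b) There is no even function $\kappa:\mathbb R^K\to\mathbb R$ such that
$$\operatorname{span}\{k^*(\cdot,x_t):t\le T\}=\operatorname{span}\{\kappa(\cdot-x_t):t\le T\}.$$
In particular, $k^*$ is not shift-invariant.

(c) Fix the design, the scaling and $\gamma$. Two windows with $\alpha>1$ have the same limit kernel if and only if their empirical distributions

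- are equal, in the random-phase design;
- are equal up to the reflection $x\mapsto-x$, in the paired design with SD scaling;
- are equal after symmetrization under $x\mapsto-x$, in the paired design with RMS scaling.

Different kernels can give the same forecasts, as a kernel and its multiples do in ridgeless regression. Part (b) excludes any such coincidence. For a kernel $k$ with Gram matrix $\mathbf K$ on the window and returns $y\in\mathbb R^T$, write
$$f_{k,\lambda}(x)=\big(k(x,x_1),\dots,k(x,x_T)\big)(\mathbf K+\lambda I)^{-1}y .$$

**Corollary 4.1 (Forecast breakdown).** Let $\alpha>1$. Let $\lambda>0$, or let $\lambda=0$ and the $x_t$ be distinct. Then $f_{k_P,\lambda}\to f_{k^*,\lambda}$ almost surely, uniformly on compact sets. For every symmetric shift-invariant kernel $k$ and every $\lambda'$ for which $f_{k,\lambda'}$ is defined, the functions $f_{k^*,\lambda}$ and $f_{k,\lambda'}$ differ for all $y$ outside a proper subspace.

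### 4.3 Size of the Distortion

Let $D=\sup_{x,x'}|k^*(x,x')-k_G(x,x')|$. We measure clustering in the window by
$$\Delta=\Delta_0+\chi m,\qquad \Delta_0=\sup_{x}\frac1T\sum_te^{-2\gamma^2\|x-x_t\|^2},\qquad m=\frac1{T^2}\sum_{s,t}k_G(x_s,x_t).$$
Here $\Delta_0$ is a smoothed version of the largest fraction of observations in a ball of radius $1/\gamma$. Note that $1/T\le\Delta\le2$.

**Theorem 4.3 (Matching bounds).**

(a) Every window with $\alpha>1$ satisfies $D\ge\Delta/11\ge1/(11T)$.

(b) Every $\delta$-spread window satisfies $D\le C_\delta\Delta$. The constant depends on $\delta$ alone, not on $T$, $K$ or $\gamma$.

The difficulty in (b) is that rare features with tiny $\hat\sigma$ receive enormous weight. Lemma A.2 shows that their total contribution is at most a constant times the probability that $\hat\sigma$ is moderately small. That probability is $O(\Delta)$.

Some condition like Assumption 3.2 is necessary. The proof shows that $D\ge\mathbb E\hat\sigma^{-2}-1$. If $K\ge3$ and windows approach one with $\alpha\le1$, then $D\to\infty$ by Fatou's lemma, while $\Delta\le2$.

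## 5 Quantitative Implications

For $K=15$, SD scaling and points in general position, Theorem 4.1 gives the following.

| Window length | Tail index $\alpha$ | Monte Carlo error |
|---|---|---|
| $2\le T\le4$ | at most $1$ | no finite limit |
| $T=6$ | $3/2$ | $P^{-1/3}$ |
| $T=8$ | $2$ | $\sqrt{\log P/P}$ |
| $T=12$ | $3$ | $P^{-1/2}$ |
| $T\ge16$ | $4$ (random phase), $15/4$ (paired) | $P^{-1/2}$ |

The infinite variance at $T=6$ is consistent with the very large simulated errors that Fallahgoul (2025) reports there. At $T=12$, the third absolute moment is infinite. No window length gives a finite fourth moment.

Theorem 4.3 describes the error that remains as $P\to\infty$.

**Corollary 5.1 (Separated windows and long windows).**

(a) If the window is $\delta$-spread and $\gamma^2\|x_s-x_t\|^2\ge2\log T$ for all $s\ne t$, then
$$\frac1{11T}\le D\le\frac{4C_\delta}{T}.$$

(b) Let $(x_t)$ be stationary and ergodic with marginal law $\mathcal N(0,\Sigma)$, as for a stable Gaussian autoregression. Suppose $\gamma^2\Sigma$ has at least five eigenvalues of size at least one. Almost surely, for all large $T$, $D$ lies between two absolute positive multiples of
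$$\det\big(I+(4-2\chi)\gamma^2\Sigma\big)^{-1/2}.$$

Thus the distortion survives an infinitely long window. Its size, however, decays exponentially in the number of directions in which the predictors vary by more than one bandwidth.

## 6 Conclusion

Two properties of the window govern the effect of standardization. Its rank decides whether a limit kernel exists and how fast it is reached. Its clustering decides how far that limit is from the Gaussian kernel. Above the rank threshold, the forecast rule is never that of a shift-invariant kernel, although the kernel itself can be close to Gaussian.

We have not optimized $C_\delta$, and our proof gives a large value. We have also not described the fluctuations at non-admissible queries under RMS scaling when $r\le4$.

## Appendix A. Technical Proofs

### A.1 Notation and Classical Results

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $\vartheta\in\mathbb T^d$, let $s_d^2(\vartheta)$ be the mean square (if $\chi=0$) or the variance (if $\chi=1$) of the $d$ numbers $\sqrt2\cos\vartheta_j$. Put
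$$S_d=\{\pi/2,3\pi/2\}^d\ \text{ if }\chi=0,\qquad S_d=\{(0,\dots,0),(\pi,\dots,\pi)\}\ \text{ if }\chi=1.$$

We use two classical limit theorems.

- *Uniform strong law* (Jennrich, 1969). Averages of i.i.d. random continuous functions on a compact Euclidean set, with integrable supremum norm, converge uniformly to their mean almost surely.
- *Generalized central limit theorem* (Feller, 1971, Section XVII.5). Suppose $u^\alpha\mathbb P(\pm H>u)\to\tau_\pm$ with $0<\tau_++\tau_-<\infty$. If $1<\alpha<2$, then $P^{-1/\alpha}\sum_{i\le P}(H_i-\mathbb EH)$ has a nondegenerate $\alpha$-stable limit. If $\alpha=2$, the sum divided by $\sqrt{P\log P}$ tends to $\mathcal N(0,\tau_++\tau_-)$.

Lemmas A.1 and A.2 are proved in Section A.5, independently of the theorems.

### A.2 Proof of Theorem 4.1

Constants in this proof may depend on the window, $\gamma$ and the queries.

**Step 1: Upper tail bound.** In the paired design, let $w=\omega/\gamma$ and $\mathcal C=\{0,\pi/2\}$. In the random-phase design, let $w=(\omega/\gamma,b+g)$ and $\mathcal C=\{0\}$, where $g$ is an independent standard normal variable. Adding $g$ does not change the law of the phase modulo $2\pi$. In both cases, $w$ has a positive continuous density $f(w)\le Ce^{-\|w\|^2/4}$.

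Write $w=y+y'$ with $y\in L$ and $y'\in L^\perp$. If $L^\perp=\{0\}$, integration over $y'$ means evaluation at zero. In distribution,
$$H=\frac1{|\mathcal C|}\sum_{c\in\mathcal C}\frac{N_c(w)}{\sigma_c^2(y)},\qquad N_c(w)=2\cos(w^\top\xi(x)+c)\cos(w^\top\xi(x')+c),$$
where $\sigma_c(y)$ is the scale computed from the phases $y^\top\xi_t+c$.

Relabel so that $\xi_1,\dots,\xi_r$ is a basis of $L$, and let $\vartheta_c(y)=(y^\top\xi_j+c)_{j\le r}$. This is an affine bijection from $L$ to $\mathbb R^r$. Discarding the other observations gives
$$\sigma_c^2(y)\ge\frac rT\,s_r^2(\vartheta_c(y)).\tag{A.1}$$
For $\chi=1$, this uses that a variance is the minimal mean squared deviation from a constant.

The suprema of the density of $\vartheta_c(y)$ over the cells of the lattice $2\pi\mathbb Z^r$ are summable. For $r\ge3$, applying Lemma A.1 in each cell yields
$$\mathbb P\big(\sigma_c^2\le\eta^\nu\big)\le C\eta^r\qquad(\eta>0).\tag{A.2}$$
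Since $\sup_{x,x'}|H|\le2\max_c\sigma_c^{-2}$, this supremum and $\hat\sigma^{-2}$ have finite moments of every positive order below $\alpha$. The uniform strong law gives (a). The ordinary central limit theorem gives the last line of (d).

**Step 2: Resonant points.** Let $\mathcal Z_c=\{y\in L:\vartheta_c(y)\in S_r \bmod 2\pi\}$. These sets are locally finite, and disjoint for distinct $c$. Call $y_0\in\mathcal Z_c$ *resonant* if $\sigma_c(y_0)=0$.

At a resonant point, all $T$ cosines vanish if $\chi=0$. If $\chi=1$, they all equal $1$ or all equal $-1$. Taylor expansion gives, uniformly for bounded $v\in L$,
$$\sigma_c^2(y_0+\eta v)=\eta^\nu\big(Q(v)+o(1)\big),\qquad
Q(v)=\begin{cases}2\langle(v^\top\xi)^2\rangle,&\chi=0,\\ \frac12\big[\langle(v^\top\xi)^4\rangle-\langle(v^\top\xi)^2\rangle^2\big],&\chi=1.\end{cases}\tag{A.3}$$
As $r\ge2$, $Q$ is a nonzero homogeneous polynomial of degree $\nu$.

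For admissible $x,x'$, there is a resonant point at which $y'\mapsto N_c(y_0+y')$ is not identically zero:

- If $\chi=1$, take $y_0=0$ and $c=0$, where $N_0(0)=2$.
- If $\chi=0$, take $y_0=0$ and $c=\pi/2$ in the paired design. In the random-phase design, take the projection of $(0,\pi/2)$ onto $L$. By admissibility, $N_c(y_0+\cdot)$ is a product of two nonconstant analytic functions on $L^\perp$.

For (b), let $x=x'$, so that all terms of $H$ are nonnegative. Restrict $y'$ to a small ball on which $N_c(y_0+y')$ is bounded away from zero, and restrict $y$ to $\|y-y_0\|\le\eta$. For small $\eta$, this event has probability at least $\eta^r/C$, and $H\ge\eta^{-\nu}/C$ on it. Thus $\mathbb P(H>u)\ge u^{-\alpha}/C$ for large $u$. If $\alpha\le1$, then $\mathbb EH=\infty$, and the strong law for nonnegative variables proves (b).

**Step 3: Exact tails.** Let $r\ge3$ and $u=\eta^{-\nu}$. The event $|H|>u$ forces $\sigma_c^2<2\eta^\nu$ for some $c$. For large $R$ and $\eta\le1/R$, let $\mathcal E_{R,\eta}$ be the event that $\|y-y_0\|\le R\eta$ for some $y_0\in\bigcup_c\mathcal Z_c$ with $\|y_0\|\le R$. Then
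$$\mathbb P\big(\{|H|>u\}\setminus\mathcal E_{R,\eta}\big)\le\epsilon(R)\,\eta^r,\qquad \epsilon(R)\to0\ \text{ as }R\to\infty .$$
Indeed, points farther than $R\eta$ from every $\mathcal Z_c$ contribute at most $C\eta^r/R$, by (A.1) and the second bound of Lemma A.1. The remaining points have $\|y\|>R-1$. They contribute at most $C\eta^r$ times a tail of the summable series in Step 1.

Fix $R$. For small $\eta$, the finitely many balls defining $\mathcal E_{R,\eta}$ are disjoint. In the ball around $y_0\in\mathcal Z_c$, substitute $y=y_0+\eta v$. If $y_0$ is not resonant, the term of $H$ with offset $c$ stays bounded. If it is resonant, (A.3) applies.

In the paired design, the term with the other offset $c'$ is negligible. For $\chi=0$, we have $\sigma_{c'}^2(y_0)\ge2r/T$. For $\chi=1$, its first $r$ feature values are $\sqrt2\sin(\eta v^\top\xi_j)$ up to a common sign. By (A.1), the term is then $O(\eta^{-2})=o(\eta^{-4})$ for almost every $v$.

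Hence, for almost every $(v,y')$, $\eta^\nu H$ tends to $N_c(y_0+y')/(|\mathcal C|Q(v))$ at resonant points and to zero at the others. The limit equals $\pm1$ only on a null set. Apply dominated convergence as $\eta\to0$, then let $R\to\infty$ and use the homogeneity of $Q$. This gives $u^\alpha\mathbb P(\pm H>u)\to\tau_\pm$, with
$$\tau_\pm=\operatorname{vol}_L\{Q\le1\}\sum_{c\in\mathcal C}\ \sum_{\substack{y_0\in\mathcal Z_c\\ \text{resonant}}}\int_{L^\perp}\left(\frac{\pm N_c(y_0+y')}{|\mathcal C|}\right)_+^{\alpha}f(y_0+y')\,dy'.\tag{A.4}$$
The sum $\tau_++\tau_-$ is finite by (A.2) and positive by Step 2. This proves (c). The generalized central limit theorem completes (d). ∎

### A.3 Proofs of Theorem 4.2 and Corollary 4.1

**Step 1: Averaging over the phase.** Product formulas give
$$\hat\sigma^2=p+\operatorname{Re}(e^{2ib}\psi),\qquad z(x)z(x')=\cos\omega^\top(x-x')+\operatorname{Re}\big(e^{2ib}e^{i\omega^\top(x+x')}\big).\tag{A.5}$$
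The first identity holds for every $b$, so $|\psi|\le p\le1$. By Theorem 4.1(a), $\mathbb E_b\hat\sigma^{-2}$ is integrable in $\omega$ and so finite almost everywhere. At such $\omega$,
$$a=\mathbb E_b[\hat\sigma^{-2}],\qquad \beta=-\mathbb E_b[e^{2ib}\hat\sigma^{-2}].$$
In the paired design, this follows by averaging over $\hat\sigma^2=p\pm\operatorname{Re}\psi$. In the random-phase design, substitute $\theta=2b+\arg\psi$ and use
$$\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{p+|\psi|\cos\theta}=\frac1\rho,\qquad \frac1{2\pi}\int_0^{2\pi}\frac{e^{i\theta}\,d\theta}{p+|\psi|\cos\theta}=-\frac{|\psi|}{\rho(p+\rho)}.$$
Since $a$ is even and $\beta(-\omega)=\overline{\beta(\omega)}$, (A.5) proves (a). The formulas also show that, almost everywhere,
$$|\beta|<a,\qquad a\ge1/p\ge1.\tag{A.6}$$
By the Riemann–Lebesgue lemma, $B$ vanishes at infinity.

**Step 2: Comparison with shift-invariant kernels.** Suppose the spans in (b) agree. Put $\mathbf e=(e^{i\omega^\top x_t})_{t\le T}$. By (a),
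$$k^*(x,x_t)=\mathbb E\big[e^{i\omega^\top x}(a\bar{\mathbf e}_t-\beta\mathbf e_t)\big].$$
As $\kappa(\cdot-x_1)$ is a combination of these functions, $\kappa(u)=\mathbb E[g(\omega)e^{i\omega^\top u}]$ for an integrable $g$. Because $\kappa$ is real and even, $g$ is real almost everywhere.

There is also a real matrix $\Gamma$ with $k^*(\cdot,x_t)=\sum_s\Gamma_{ts}\kappa(\cdot-x_s)$. Uniqueness of Fourier transforms and complex conjugation give, almost everywhere,
$$g\Gamma\bar{\mathbf e}=a\bar{\mathbf e}-\beta\mathbf e,\qquad g\Gamma\mathbf e=a\mathbf e-\bar\beta\bar{\mathbf e}.$$
The window contains two distinct points, so $\mathbf e$ and $\bar{\mathbf e}$ are linearly independent for almost every $\omega$. On their span, $g\Gamma$ has the positive eigenvalues $a\pm|\beta|$. Therefore $(a-|\beta|)/(a+|\beta|)$ is a ratio of nonzero eigenvalues of the fixed matrix $\Gamma$. There are finitely many such ratios. Hence $|\beta|/a\le1-\epsilon$ almost everywhere, for some $\epsilon>0$.

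On the other hand, $|\beta|/a$ equals $|\psi|/(p+\rho)$ or $|\operatorname{Re}\psi|/p$, and both are continuous on $\{p>0\}$. Let $S\ne0$ be the covariance matrix of the window, and let $\omega\to0$ along a ray on which $\omega^\top S\omega>0$. If $\chi=0$, then $\psi/p\to1$. If $\chi=1$, then
$$p=\omega^\top S\omega+o(\|\omega\|^2),\qquad \psi=-\omega^\top S\omega+o(\|\omega\|^2),\tag{A.7}$$
so $\psi/p\to-1$. In every case, $|\beta|/a>1-\epsilon$ almost everywhere on a nonempty open set. This contradiction proves (b).

**Step 3: Recovering the window.** The kernel determines $A(u)=\lim_{\|x\|\to\infty}k^*(x+u,x)$, then $B$, and then $a$ and $\beta$ almost everywhere.

In the random-phase design, the identities
$$\rho=\frac1a,\qquad \left|\frac\beta a\right|^2=\frac{p-\rho}{p+\rho},\qquad \bar\psi=\frac{(p+\rho)\beta}a$$
recover $(p,\psi)$. In the paired design, $a\pm\beta=1/(p\mp\operatorname{Re}\psi)$ recovers $(p,\operatorname{Re}\psi)$. By continuity, these functions are determined everywhere. Conversely, they determine the kernel, which proves the "if" statements in (c).

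For $\chi=0$, we have recovered $\varphi$ or $\operatorname{Re}\varphi$, as required.

For $\chi=1$, let two windows have the same kernel. Denote their characteristic functions by $\varphi_1,\varphi_2$ and their means by $\mu_1,\mu_2$. In the random-phase design, put $F_l=\varphi_l$ and $j=1$. In the paired design, put $F_l=\operatorname{Re}\varphi_l$ and $j=2$. Let $G=F_1-F_2$ and $F=(F_1+F_2)/2$. Then
$$G(2\omega)=2^jF(\omega)G(\omega).\tag{A.8}$$
In the first design, this follows from equality of $\psi$. In the second, it follows from equality of
$$p+\operatorname{Re}\psi=1+\operatorname{Re}\varphi(2\omega)-2(\operatorname{Re}\varphi(\omega))^2 .$$

Near zero, $G=q+O(\|\omega\|^{j+1})$, where
$$q(\omega)=i\omega^\top(\mu_1-\mu_2)\quad(j=1),\qquad q(\omega)=\tfrac12\big[(\omega^\top\mu_2)^2-(\omega^\top\mu_1)^2\big]\quad(j=2).$$
For $j=2$, we used that the covariance matrices agree, by (A.7). Iterating (A.8) gives
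$$G(\omega)=q(\omega)\Pi(\omega),\qquad \Pi(\omega)=\prod_{n\ge1}F(2^{-n}\omega).$$
Here $\Pi$ is the characteristic function of $Y=\sum_{n\ge1}2^{-n}Y_n$, where the $Y_n$ are i.i.d., finitely supported and have characteristic function $F$.

Suppose $q\ne0$. It is a constant times a product of $j$ real linear forms. Let $W$ be their common kernel, and choose $v$ with $q(v)\ne0$. For $\omega\in W$, we have $q(\omega+tv)=t^jq(v)$, so
$$\partial_v^jG(\omega)=j!\,q(v)\,\Pi(\omega).$$
The left side is a finite sum of exponentials. Hence the projection of $Y$ onto $W$ has finite support.

This forces the projection of $Y_1$ to be constant. Otherwise the projected $n$th partial sum would have at least $n+1$ support points for every $n$, and adding an independent remainder cannot reduce that number. Both windows therefore lie in a translate of $W^\perp$, which has dimension at most two. Then $r\le3$, contradicting $r\ge5$.

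Thus $q=0$ and $F_1=F_2$, which settles the random-phase design. In the paired design, equality of $p$ now gives $(\operatorname{Im}\varphi_1)^2=(\operatorname{Im}\varphi_2)^2$. By analyticity, either $\varphi_2=\varphi_1$ or $\varphi_2=\bar\varphi_1$. This proves (c). ∎

**Proof of Corollary 4.1.** Since $\hat\sigma^2\le2$, every $c\in\mathbb R^T$ satisfies
$$c^\top\mathbf K^*c=\mathbb E\Big[\hat\sigma^{-2}\Big(\sum_tc_tz(x_t)\Big)^2\Big]\ge\tfrac12c^\top\mathbf K_Gc .$$
The Gaussian Gram matrix $\mathbf K_G$ is positive definite at distinct points. Thus $\mathbf K^*+\lambda I$ is invertible, and convergence follows from Theorem 4.1(a).

The linear maps $y\mapsto f_{k^*,\lambda}$ and $y\mapsto f_{k,\lambda'}$ have as ranges the two spans in Theorem 4.2(b). They are therefore different maps and agree only on a proper subspace. ∎

### A.4 Proofs of Theorem 4.3 and Corollary 5.1

**Step 1: Reduction to one moment.** Let $\Lambda=\mathbb E\hat\sigma^{-2}-1=\mathbb E(a-1)$. Because $a\ge1$,
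$$|A(x-x')-k_G(x,x')|\le\Lambda .$$
By (A.6), $\chi|\varphi|^2=1-p\le1-1/a\le a-1$. Since $\mathbb E|\varphi(\omega)|^2=m$, this gives $\Lambda\ge\chi m$.

In the random-phase and paired designs respectively,
$$\Big|\beta-\frac{\bar\psi}2\Big|=\frac{|\psi|}{p+\rho}\Big(a-\frac{p+\rho}2\Big),\qquad |\beta-\operatorname{Re}\psi|=\frac{|\operatorname{Re}\psi|}p\,(a-p).$$
Each is at most $a-1/a\le2(a-1)$. Put $\beta_0=\overline{\varphi(2\omega)}/2$ in the first design and $\beta_0=\operatorname{Re}\varphi(2\omega)$ in the second. Then $|\beta-\beta_0|\le3(a-1)$. With $B_0(u)=\mathbb E[\beta_0e^{i\omega^\top u}]$, we obtain
$$|k^*(x,x')-k_G(x,x')+B_0(x+x')|\le4\Lambda .$$

Write $n(x)=T^{-1}\sum_te^{-2\gamma^2\|x-x_t\|^2}$. Then $B_0(2x)$ equals $n(x)/2$ or $(n(x)+n(-x))/2$, according to the design. Consequently,
$$\Delta_0/2-4\Lambda\le D\le\Delta_0+4\Lambda.\tag{A.9}$$

**Step 2: Lower bound.** Letting $x=x'$ tend to infinity in Theorem 4.2(a) shows that $D\ge\Lambda\ge\chi m$. Then (A.9) gives $\Delta_0\le10D$. Hence $\Delta\le11D$.

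**Step 3: Upper bound.** In both designs, $\mathbb Ee^{2ib}=0$. Also, $\mathbb E|\varphi(2\omega)|^2=\langle n\rangle\le\Delta_0$. Thus (A.5) yields $\mathbb E(1-\hat\sigma^2)=\chi m$ and
$$\mathbb E(1-\hat\sigma^2)^2\le\mathbb E(1-p)^2+\mathbb E|\psi|^2\le\chi m+2\Delta_0+2\chi m\le3\Delta .$$
Markov's inequality gives $\mathbb P(\hat\sigma\le3/4)\le3\Delta(16/7)^2\le16\Delta$.

Now use the identity $\hat\sigma^{-2}-1=(1-\hat\sigma^2)+(1-\hat\sigma^2)^2\hat\sigma^{-2}$, and split the last term at $\hat\sigma=1/2$. By Lemma A.2,
$$\Lambda\le\Delta+12\Delta+\mathbb E\big[\hat\sigma^{-2};\hat\sigma<\tfrac12\big]\le(13+16C'_\delta)\Delta .$$
Together with (A.9), this proves (b). ∎

**Proof of Corollary 5.1.** (a) Off-diagonal Gaussian kernel values are at most $1/T$, so $m\le2/T$. At most one observation lies strictly within half the minimal separation of a given $x$. Each other observation has $e^{-2\gamma^2\|x-x_t\|^2}\le1/T$. Hence $\Delta_0\le2/T$, and Theorem 4.3 applies.

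(b) Almost surely, the empirical distributions converge weakly to $\mathcal N(0,\Sigma)$. Averages then converge uniformly over any uniformly bounded, uniformly Lipschitz family of functions. Gaussian integration gives
$$\Delta_0\to\det(I+4\gamma^2\Sigma)^{-1/2},\qquad m\to\det(I+2\gamma^2\Sigma)^{-1/2}.$$
The first limit is at most the second.

Let $U$ be spanned by $\nu+1$ leading eigenvectors of $\Sigma$, with a zero appended in the random-phase design. If unit vectors $e_T\in U$ converge along a subsequence, the empirical laws of $e_T^\top\xi_t$ converge along it to a centered normal law of variance at least one. This law gives mass above $0.6$ to $\{|u|>1/2\}$. By compactness of the unit sphere, the window is $\frac12$-spread for all large $T$. Apply Theorem 4.3. ∎

### A.5 Supporting Lemmas

**Lemma A.1 (Small-ball estimate on the torus).** Let $d\ge3$. There is $C=C(d)$ such that, for all $\eta>0$ and $R\ge1$,
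$$\operatorname{vol}\{s_d^2\le\eta^\nu\}\le C\eta^d,\qquad \operatorname{vol}\{s_d^2\le\eta^\nu,\ \operatorname{dist}(\vartheta,S_d)>CR\eta\}\le C\eta^d/R .$$
In particular, $\int_{\mathbb T^d}s_d^{-2}<\infty$ if $d>\nu$.

*Proof.* If $\chi=0$, the condition $s_d^2\le\eta^2$ gives $|\cos\vartheta_j|\le C\eta$ for every $j$. The whole set then lies within $C\eta$ of the finite set $S_d$, and both bounds follow.

If $\chi=1$, the condition $s_d^2\le\eta^4$ gives $|\cos\vartheta_j-\cos\vartheta_1|\le C\eta^2$. Both $s_d$ and $S_d$ are invariant under sign changes of individual coordinates and under $\vartheta\mapsto(\pi,\dots,\pi)-\vartheta$. We may therefore assume $\vartheta\in[0,\pi]^d$ and $\vartheta_1\le\pi/2$. On this region,
$$|\cos\vartheta_j-\cos\vartheta_1|=2\sin\frac{\vartheta_j+\vartheta_1}2\,\Big|\sin\frac{\vartheta_j-\vartheta_1}2\Big|\ge\frac{(\vartheta_j+\vartheta_1)|\vartheta_j-\vartheta_1|}{C}.$$
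Hence $|\vartheta_j-\vartheta_1|\le C\min(\eta,\eta^2/\vartheta_1)$.

The part of the set with $\vartheta_1\le R\eta$ lies within $CR\eta$ of the origin. The rest has volume at most
$$C\int_{R\eta}^\infty(\eta^2/t)^{d-1}\,dt\le C\eta^dR^{2-d}.$$
This proves the second bound, and taking $R=1$ gives the first. The last claim follows by integrating $\operatorname{vol}\{s_d^{-2}>u\}\le Cu^{-d/\nu}$ over $u\ge1$. ∎

**Lemma A.2 (Relative small-ball estimate).** For a $\delta$-spread window,
$$\mathbb E\big[\hat\sigma^{-2};\hat\sigma<\tfrac12\big]\le C'_\delta\,\mathbb P\big(\hat\sigma\le\tfrac34\big),$$
where $C'_\delta$ depends only on $\delta$.

*Proof.* We construct a random perturbation of the frequency that changes $\hat\sigma$ only slightly, yet makes $\hat\sigma^{-2}$ bounded on average.

Let $d=\nu+1\in\{3,5\}$. In both designs, the phases have the same joint law modulo $2\pi$ as $Z^\top\xi_t+b$, where $Z$ is a standard Gaussian vector independent of $b$. Write $\sigma(Z,b)$ for the corresponding scale, and define
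$$\ell(v)=\Big(\frac2T\sum_t\min(|v^\top\xi_t|,2)^2\Big)^{1/2}.$$
The function $\ell$ is continuous, even, subadditive and nondecreasing along rays. The scale is a seminorm of the vector of feature values and is dominated by its root mean square. Therefore
$$|\sigma(Z+v,b)-\sigma(Z,b)|\le\ell(v).\tag{A.10}$$

*Choice of directions.* Put $\eta=\delta^{3/2}/20$ and $V=\{v\in U:\ell(v)\le\eta\}$. Unit vectors in $U$ have $\ell\ge\delta^{3/2}$. Thus $V$ is a compact neighborhood of zero in $U$, contained in the unit ball.

Choose $v_1,\dots,v_d\in V$ with maximal absolute determinant, and let $Mg=\sum_jg_jv_j$ for $g\in\mathbb R^d$. By Cramer's rule, $V\subset M([-1,1]^d)$. By subadditivity,
$$\|g\|_\infty\le1\quad\Longrightarrow\quad \ell(Mg)\le d\eta\le\tfrac14\quad\text{and}\quad\|Mg\|\le d.\tag{A.11}$$

Let $\zeta_t=M^\top\xi_t$. For a unit vector $e\in\mathbb R^d$, let $\pi_e$ be the fraction of indices with $|e^\top\zeta_t|\ge\eta/6$. Since $\|3e\|_\infty>1$, we have $3Me\notin V$. Hence
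$$\eta^2<\ell(3Me)^2\le\eta^2/2+8\pi_e ,$$
which gives $\pi_e\ge\eta^2/16$.

Call $\mathbf t\in\{1,\dots,T\}^d$ *good* if each $\zeta_{t_j}$ has distance at least $\eta/6$ from the span of its predecessors. Choosing $e$ orthogonal to that span at each step shows that a fraction at least $\pi_0=(\eta^2/16)^d$ of all tuples is good.

*Averaging over the perturbation.* Fix $Z$ and $b$, and let $g\sim\mathcal N(0,I_d)$. The phases at $(Z+Mg,b)$ are $Z^\top\xi_t+b+g^\top\zeta_t$. Along a good tuple, each phase is conditionally normal given its predecessors, with standard deviation at least $\eta/6$. Its conditional density modulo $2\pi$ is therefore bounded in terms of $\delta$. So is the joint density on $\mathbb T^d$.

Let $s_{\mathbf t}$ be $s_d$ evaluated at the phases of the tuple $\mathbf t$. Lemma A.1 gives $\mathbb E_gs_{\mathbf t}^{-2}\le C(\delta)$ for good $\mathbf t$. The average of $s_{\mathbf t}^2$ over all tuples equals $(1-\chi/d)\sigma^2$. Hence $\sigma^2$ is at least $\pi_0$ times the average of $s_{\mathbf t}^2$ over good tuples. By convexity of $u\mapsto1/u$,
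$$\mathbb E_g\,\sigma^{-2}(Z+Mg,b)\le C(\delta)/\pi_0\qquad\text{for all }Z,b.\tag{A.12}$$

*Removing the perturbation.* Let $J(Z)=\mathbb E_b[\sigma^{-2}(Z,b);\sigma(Z,b)<1/2]$. This function is even: $\sigma(-Z,b)=\sigma(Z,-b)$, the scale is $\pi$-periodic in $b$, and $b$ and $-b$ have the same law modulo $\pi$. For every fixed $v$, it follows that
$$\mathbb EJ(Z+v)=e^{-\|v\|^2/2}\,\mathbb E\big[J(Z)\cosh(v^\top Z)\big]\ge e^{-\|v\|^2/2}\,\mathbb EJ(Z).$$

Take $g$ independent of $(Z,b)$. If $\|g\|_\infty\le1$ and $\sigma(Z+Mg,b)<1/2$, then (A.10) and (A.11) give $\sigma(Z,b)\le3/4$. Therefore
$$\begin{aligned}
e^{-d^2/2}\,\mathbb P(\|g\|_\infty\le1)\,\mathbb EJ(Z)
&\le\mathbb E\big[J(Z+Mg);\|g\|_\infty\le1\big]\\
&\le\mathbb E\big[\sigma^{-2}(Z+Mg,b);\sigma(Z,b)\le\tfrac34\big]\\
&\le\frac{C(\delta)}{\pi_0}\,\mathbb P\big(\hat\sigma\le\tfrac34\big),
\end{aligned}$$
where the last step uses (A.12). Since $\mathbb EJ(Z)=\mathbb E[\hat\sigma^{-2};\hat\sigma<1/2]$ and $d\le5$, the lemma follows. ∎
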